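# Approximating Non-Lipschitz Programs with Complementarity Constraints: Parameter Coupling and Degeneracy Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Chen proposed a method for mathematical programs with complementarity constraints (MPCC) whose objective contains the term $\|Dx\|_p^p$, $0<p<1$. It uses a regularization vector $\epsilon$ and a relaxation parameter $\sigma$. Their optimality theory needs only a relaxed constant positive linear dependence (RCPLD) qualification, but their convergence theory needs linear independence of the active gradients together with the active rows of $D$. We determine what the method guarantees under the RCPLD qualification when the constraints alone satisfy MPCC-LICQ. For smooth data and matrices $D$ with at least two rows, no stationarity is guaranteed unless $\sigma=o(\min_i\epsilon_i^{1-p})$. Under this coupling, we find the best guarantee among weak, Clarke and Mordukhovich stationarity in terms of the number of biactive pairs and a rank deficiency. In particular, KKT points of the subproblems can converge to a nonstationary point with two biactive pairs, and strict local minimizers can do so with three. Both numbers are minimal. We also give a qualification of CPLD type, satisfied by all affine constraints, under which limit points are Clarke stationary for $C^1$ data without any coupling. Its proof weakens MPCC-MFCQ to MPCC-CPLD in the convergence theorem for Scholtes' relaxation.

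**Keywords:** Complementarity constraints, non-Lipschitz optimization, Scholtes' relaxation, constant positive linear dependence, counterexample

**MSC2020 Classification:** 49M20, 90C26, 90C33, 90C46

## 1 Introduction

Sparse solutions of complementarity systems are often sought by minimizing an $\ell_p$ quasi-norm [6, 7]. Guo and Chen [7] studied the problem

$$\min\ f(x)+\|Dx\|_p^p\quad\text{s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ \psi(x):=G(x)^TH(x)=0, \tag{1.1}$$

with $p\in(0,1)$, $D\in\mathbb R^{r\times n}$, and $C^1$ maps $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^m$. Write $D_i^T$ for the $i$th row of $D$. Their method computes approximate stationary points of

$$(P_{\epsilon,\sigma})\qquad \min\ f(x)+\sum_{i=1}^r(|D_i^Tx|+\epsilon_i)^p\quad\text{s.t.}\quad x\in\mathcal F_\sigma:=\{G\ge0,\ H\ge0,\ \psi\le\sigma\}$$

along a *schedule*, by which we mean a sequence of positive parameters $(\epsilon^k,\sigma_k)\to0$.

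There is a gap between the two halves of [7]. Local minimizers of (1.1) are Mordukhovich (M-) stationary under the MPCC-RCPLD qualification [7, Theorem 2.1]. Limit points of the method are shown to be Clarke (C-) stationary, and M-stationary when the iterates satisfy a second-order condition, only under the MPCC linear independence (LI) qualification [7, Theorems 4.1 and 4.2]. Both qualifications involve $D$. The second one fails at every sparse solution of the linear complementarity model that motivates [7], because there $D=I$ and $G(x)=x$.

The literature on smooth MPCC does not close this gap. Scholtes [16] analyzed his relaxation under the MPCC linear independence constraint qualification (MPCC-LICQ). Hoheisel, Kanzow and Schwartz [9] obtained C-stationarity under the Mangasarian–Fromovitz condition MPCC-MFCQ; see [11] for inexact iterates. For the constraints in (1.1), these two conditions coincide. MPCC-LICQ is also assumed for the capped-$\ell_1$ method of Liu and Chen [12], and in the M-stationarity result of [5] for a second-order augmented Lagrangian method. Several other methods converge under weaker conditions [2, 9, 14], but we know of no such result for Scholtes' relaxation under MPCC-CPLD.

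This paper shows how far the gap can be closed. Let $\ell$ be the number of biactive pairs at a limit point. Let $\kappa$ be the rank deficiency of their gradients modulo the other active gradients and the active rows of $D$. We prove three results.

- **The two parameters must be coupled.** Assume MPCC-LICQ and the MPCC-RCPLD qualification, and let $r\ge2$. For every schedule that violates
$$\sigma_k=o\Big(\min_i(\epsilon_i^k)^{1-p}\Big), \tag{1.2}$$
there is a $C^\infty$ problem with $\ell=0$ in which strict local minimizers of the subproblems accumulate at a point that is not even weakly (W-) stationary.

- **Under the coupling, the guarantees can be found exactly.** Assume (1.2) in addition, and consider all $C^\infty$ problems with $\kappa\le\bar\kappa$ and $\ell\le\bar\ell$, where $\bar\ell\ge1$. Table 1 gives the strongest of W-, C- and M-stationarity that all limit points have. Its positive entries also hold for analytic $G,H$ without MPCC-LICQ or (1.2).

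- **A modified qualification needs no coupling.** Under the C-CPLD qualification of Section 2, all limit points are C-stationary, for $C^1$ data and every schedule. This covers all affine $G,H$. The same proof gives convergence of Scholtes' relaxation under MPCC-CPLD.

Table 1: Best guarantees under MPCC-LICQ, the MPCC-RCPLD qualification and (1.2)

| Class | First-order limit points | Second-order limit points |
|---|---|---|
| $\bar\kappa=0$ or $\bar\ell=1$ | C | M |
| $\bar\kappa\ge1$, $\bar\ell=2$ | none | C |
| $\bar\kappa=1$, $\bar\ell\ge3$ | none | W |
| $\bar\kappa\ge2$, $\bar\ell\ge3$ | none | none |

Section 2 introduces the qualifications, and Section 3 estimates the multipliers of the subproblems. Section 4 proves the convergence theorems. Section 5 constructs the matching examples.

### 1.1 Notation and terminology

We write $\nabla G$ for the transposed Jacobian and $\mathcal N_\Omega$ for the limiting normal cone [15]. We put $a_\pm=\max\{\pm a,0\}$ and $\operatorname{sign}0=[-1,1]$. The letter $K$ denotes constants independent of $k$.

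Fix a feasible point $x^*$ of (1.1), and let $\mathcal I_0=\{i:D_i^Tx^*=0\}$. The sets $\mathcal I_{+0}$, $\mathcal I_{0+}$ and $\mathcal I_{00}$ classify the pairs by the signs of $(G_i(x^*),H_i(x^*))$. Pairs in $\mathcal I_{00}$ are *biactive*, and $\ell=|\mathcal I_{00}|$.

Let $c:\mathbb R^n\to\mathbb R^N$ have the components

$$D_i^Tx\ \ (i\in\mathcal I_0),\qquad -G_i(x)\ \ (i\in\mathcal I_{0+}\cup\mathcal I_{00}),\qquad -H_i(x)\ \ (i\in\mathcal I_{+0}\cup\mathcal I_{00}).$$

Thus $c(x^*)=0$. Let $\mathcal B$ index the $2\ell$ components from biactive pairs, and let $\mathcal E$ index the rest.

A *multiplier* is a vector $y=(\lambda,\mu,\nu)\in\mathbb R^N$ indexed like $c$. It has *type C* if $\mu_i\nu_i\ge0$ for all $i\in\mathcal I_{00}$. A *negative pair* of $y$ is an index $i\in\mathcal I_{00}$ with $\mu_i,\nu_i<0$. A multiplier has *type M* if it has type C and no negative pair. Put

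$$g^*=\nabla f(x^*)+\sum_{i\notin\mathcal I_0}p|D_i^Tx^*|^{p-1}\operatorname{sign}(D_i^Tx^*)D_i .$$

As in [7, Definition 2.2], $x^*$ is *W-stationary* if $g^*+\nabla c(x^*)y=0$ for some $y$. It is *C-stationary* or *M-stationary* if $y$ can be chosen of that type. A multiplier $z$ is *abnormal* if $\nabla c(x^*)z=0$.

## 2 Qualifications

Call an index set $J$ *independent at $x$* if the gradients $\nabla c_j(x)$, $j\in J$, are linearly independent. The MPCC-LI qualification says that $\mathcal E\cup\mathcal B$ is independent at $x^*$. MPCC-LICQ says the same with the rows of $D$ left out.

Choose a maximal subset $\mathcal E_0\subseteq\mathcal E$ that is independent at $x^*$. Let $Z$ be the space of abnormal multipliers supported in $\mathcal E_0\cup\mathcal B$, and put

$$\kappa:=\dim Z=2\ell+\operatorname{rank}\nabla c_{\mathcal E}(x^*)-\operatorname{rank}\nabla c(x^*).$$

**Definition 2.1** (i) *The MPCC-RCPLD qualification [7, 8] holds at $x^*$ if*

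- *$\nabla c_{\mathcal E}$ has constant rank near $x^*$, and*
- *for each nonzero $z\in Z$ of type M, the set $\mathcal E_0\cup\operatorname{supp}z$ is dependent at all points near $x^*$.*

(ii) *The C-RCPLD qualification is the same condition with type C in place of type M.*

(iii) *The C-CPLD qualification holds at $x^*$ if the support of each nonzero abnormal multiplier of type C is dependent at all points near $x^*$.*

Regularity conditions based on Clarke-type multipliers also appear in [2, 10]. The conditions above satisfy

$$\text{MPCC-LI, or }G,H\text{ affine}\ \Longrightarrow\ \text{C-CPLD}\ \Longrightarrow\ \text{C-RCPLD}\ \Longrightarrow\ \text{MPCC-RCPLD}.$$

For the middle implication, note that every multiplier supported in $\mathcal E$ has type C. Hence $\mathcal E_0\cup\{j\}$ stays dependent near $x^*$ for each $j\in\mathcal E\setminus\mathcal E_0$, which gives constant rank.

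We will use two further observations. First, (i) and (ii) coincide if $\kappa=0$ or $\ell\le1$. Indeed, when $\ell\le1$ and $z$ has type C, one of $\pm z$ has type M. Second, (i) holds whenever zero is the only abnormal multiplier of type M.

## 3 Approximation problems

**Definition 3.1** *Fix a schedule. We call $x^*$ a first-order limit point if, along some infinite set of indices $k$, there are $x^k\in\mathcal F_{\sigma_k}$ with $x^k\to x^*$, errors $\zeta^k\to0$, and vectors $\lambda^k$ such that*

$$\zeta^k\in\nabla f(x^k)+D^T\lambda^k+\mathcal N_{\mathcal F_{\sigma_k}}(x^k),\qquad \lambda_i^k\in p(|D_i^Tx^k|+\epsilon_i^k)^{p-1}\operatorname{sign}(D_i^Tx^k). \tag{3.1}$$

*We call it a second-order limit point if, moreover, the data are $C^2$ and the following two conditions hold.*

(a) *There are $\alpha^k,\beta^k,\gamma^k\ge0$, complementary to $G\ge0$, $H\ge0$ and $\psi\le\sigma_k$ at $x^k$, such that $\mathcal L_k:=f-G^T\alpha^k-H^T\beta^k+\gamma^k\psi$ satisfies*

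$$\zeta^k=\nabla\mathcal L_k(x^k)+D^T\lambda^k. \tag{3.2}$$

(b) *There is a constant $\tau_0$ such that*

$$Q_k(d):=d^T\nabla^2\mathcal L_k(x^k)d+p(p-1)\sum_{i=1}^r(|D_i^Tx^k|+\epsilon_i^k)^{p-2}(D_i^Td)^2\ge-\tau_0\|d\|^2\quad\forall d\in C_k. \tag{3.3}$$

*Here $C_k$ is the subspace orthogonal to the gradients of the constraints active at $x^k$ and to the $D_i$ with $D_i^Tx^k=0$.*

The accumulation points of [7, Algorithm 4.1] are first-order limit points, and those in [7, Theorem 4.2] are second-order limit points. The subspace $C_k$ is the one derived in [7, Proposition 3.2]. Formula (3.17) of that paper omits the rows of $D$. That omission would strengthen (b), so our positive results hold under either reading. Our examples use $C_k$ as defined here.

Condition (3.1) need not supply KKT multipliers. The following penalty argument provides a substitute.

**Lemma 3.1** *Let $\eta\in\mathcal N_{\mathcal F_\sigma}(x)$ and $\delta>0$. There are $\hat x$ and $\mu,\nu\in\mathbb R^m$ with*

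$$\|\hat x-x\|<\delta,\qquad \|\eta+\nabla G(\hat x)\mu+\nabla H(\hat x)\nu\|<\delta,$$

*such that the following relations hold at $\hat x$ for every $i$:*

$$\begin{gathered}\mu_i\nu_i\ge0,\qquad \mu_iG_i\le0,\qquad \nu_iH_i\le0,\\ G_i>0\Rightarrow\mu_iG_i=\nu_i(H_i)_+,\qquad H_i>0\Rightarrow\nu_iH_i=\mu_i(G_i)_+ .\end{gathered} \tag{3.4}$$

**Proof.** It suffices to treat a regular normal $\eta$. By [15, Theorem 6.11], there is a $C^1$ function $\phi$ with $\nabla\phi(x)=\eta$ whose unique maximizer on $\mathcal F_\sigma$ is $x$. Put $\Psi=\sum_i(G_i)_+(H_i)_+$, and let $\hat x$ minimize

$$-\phi+\tfrac R2\big(\|G_-\|^2+\|H_-\|^2+(\Psi-\sigma)_+^2\big)$$

on the closed unit ball about $x$. The penalty vanishes exactly on $\mathcal F_\sigma$, so $\hat x\to x$ as $R\to\infty$.

For large $R$, the calculus of Clarke subgradients gives $\nabla\phi+\nabla G\mu+\nabla H\nu=0$ at $\hat x$, where

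$$\mu_i=R(G_i)_--\gamma\theta_i(H_i)_+,\qquad \nu_i=R(H_i)_--\gamma\theta_i'(G_i)_+,\qquad \gamma=R(\Psi-\sigma)_+ .$$

Here $\theta_i$ and $\theta_i'$ are subgradients of $(\cdot)_+$ at $G_i$ and $H_i$. If $G_i<0$ or $H_i<0$, then $\mu_i,\nu_i\ge0$. Otherwise $\mu_i,\nu_i\le0$. The other relations follow from the same formulas. ∎

Let $x^*$ be a first-order limit point. Apply Lemma 3.1 to (3.1), keep $\lambda^k$, and rename the nearby point $x^k$. For sufficiently small $\delta=\delta_k$, we obtain (3.4) at $x^k\to x^*$, together with

$$\begin{gathered}\nabla f(x^k)+D^T\lambda^k-\nabla G(x^k)\mu^k-\nabla H(x^k)\nu^k\to0,\\ \lambda_i^kD_i^Tx^k\ge-1/k,\qquad G_i(x^k)H_i(x^k)\le2\sigma_k .\end{gathered} \tag{3.5}$$

For a second-order limit point we do not move $x^k$. Instead we take $\mu^k=\alpha^k-\gamma^kH(x^k)$ and $\nu^k=\beta^k-\gamma^kG(x^k)$. These satisfy (3.5), and they satisfy (3.4) because

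$$\mu_i^kG_i=\nu_i^kH_i=-\gamma^kG_iH_i,\qquad \mu_i^k\nu_i^k=\alpha_i^k\beta_i^k+(\gamma^k)^2G_iH_i . \tag{3.6}$$

In both cases, let $y^k$ collect the entries of $(\lambda^k,\mu^k,\nu^k)$ that belong to $c$. It has type C. The multipliers of the inactive functions $G_i,H_i$ have total size

$$\rho_k:=\sum_{i\in\mathcal I_{+0}}|\mu_i^k|+\sum_{i\in\mathcal I_{0+}}|\nu_i^k|.$$

By (3.5),

$$g^*+\nabla c(x^k)y^k=o(1)+O(\rho_k). \tag{3.7}$$

The main task is to show that $\rho_k\to0$, although $y^k$ may be unbounded. We do so under any one of three hypotheses.

- **(H1)** MPCC-LICQ holds at $x^*$, and the schedule satisfies (1.2).
- **(H2)** $G$ and $H$ are real analytic near $x^*$.
- **(H3)** The C-CPLD qualification holds at $x^*$.

The use of functional dependence in the next lemma follows an idea of [3]. Analyticity was used to control products of multipliers and constraints in [4].

**Lemma 3.2** *Assume (H2) or (H3). Let $x^k\to x^*$, let $y^k$ be any multipliers of type C, and put $S_k=\sum_j|y_j^kc_j(x^k)|$. Suppose that $\nabla c(x^k)y^k$ and $S_k$ are bounded, and that $\liminf_k y_j^kc_j(x^k)\ge0$ for each $j$. Then $S_k\to0$.*

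**Proof.** Otherwise, along a subsequence,

$$c(x^k)^Ty^k\ge\theta>0. \tag{3.8}$$

In particular, $\|y^k\|\to\infty$.

*Case (H2).* Consider the semianalytic set of points $(x,z,\tau,\delta)$ satisfying

$$\tau>0,\qquad \|\nabla c(x)z\|\le K\tau,\qquad c(x)^Tz\ge\theta\tau,\qquad z_jc_j(x)\ge-\delta\tau\ \ \forall j.$$

It contains $(x^k,y^k/\|y^k\|,1/\|y^k\|,\delta_k)$ for suitable $K$ and $\delta_k\to0$. Its closure therefore contains a point $(x^*,z^*,0,0)$. The curve selection lemma [13] gives an analytic curve that starts at this point and lies in the set for small $s>0$. Put $y(s)=z(s)/\tau(s)$.

Each $c_j(x(s))$ is identically zero or vanishes to a finite positive order at $s=0$. Hence

$$s\tfrac{d}{ds}c_j(x(s))=n_j(s)c_j(x(s))$$

for small $s$, with $n_j(s)$ bounded and at least $1/2$. It follows that

$$s\,x'(s)^T\nabla c(x(s))y(s)=\sum_jn_j(s)y_j(s)c_j(x(s))\ge\theta/2-O(|\delta(s)|).$$

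The left side tends to zero, a contradiction.

*Case (H3).* We may assume that the sign pattern of $y^k$ is constant. Let $O$ be the closure of the set of vectors with this pattern. All its elements have type C. Consider the pointed polyhedron

$$P_k=\{y\in O:\nabla c(x^k)y=\nabla c(x^k)y^k\}.$$

Its vertices have supports that are independent at $x^k$. These vertices are bounded uniformly in $k$. Otherwise a normalized limit would be a nonzero abnormal multiplier in $O$ whose support is independent at infinitely many $x^k$, contrary to (H3).

Thus $y^k$ is the sum of a bounded vector $\bar y^k\in O$ and at most $N$ vectors on extreme rays of the recession cone of $P_k$. Since $c(x^k)^T\bar y^k\to0$, (3.8) gives one such ray vector $z^k$ with

$$c(x^k)^Tz^k\ge\theta/(2N). \tag{3.9}$$

We have $|z_j^k|\le|y_j^k|$, and the support of $z^k$ is a minimal dependent set at $x^k$. Pass to a subsequence on which this support is a fixed set $J$ and $z^k/\|z^k\|\to z$.

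By (H3) and minimality, every nonzero abnormal multiplier in $O$ supported in $J$ has support exactly $J$. This applies to $z$. It also shows that $z_J$ spans the kernel of $\nabla c_J(x^*)$, since a second kernel direction could be used to cancel an entry of $z$ without leaving $O$.

By (H3), $\nabla c_J$ therefore has constant rank $|J|-1$ near $x^*$. The rank theorem shows that $c_J$ maps a neighborhood of $x^*$ into a $C^1$ hypersurface with normal $z_J$ at the origin. Hence $z^Tc(x)=o(\|c_J(x)\|)$. As no entry of $z_J$ vanishes,

$$c(x^k)^Tz^k=o\big(\|z^k\|\,\|c_J(x^k)\|\big)=o\Big(\sum_{j\in J}|z_j^kc_j(x^k)|\Big)=o(S_k).$$

This contradicts (3.9). ∎

**Proposition 3.1** *Under any of (H1)–(H3), $\rho_k\to0$. Consequently, $\nabla c(x^k)y^k\to-g^*$.*

**Proof.** For $i\in\mathcal I_{+0}$ and large $k$, (3.4) gives $|\mu_i^k|=|\nu_i^k|(H_i)_+/G_i$ at $x^k$. Here $G_i$ is bounded away from zero, and $(H_i)_+\le2\sigma_k/G_i$. The indices in $\mathcal I_{0+}$ are symmetric. With $S_k$ as in Lemma 3.2, we obtain

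$$\rho_k\le K\sigma_k\|y^k\|,\qquad \rho_k\le KS_k. \tag{3.10}$$

Under (H1), (3.7) and MPCC-LICQ give $\|y^k\|\le K(1+\|\lambda^k\|+\rho_k)$. Since $|\lambda_i^k|\le p(\epsilon_i^k)^{p-1}$,

$$\rho_k\le K\sigma_k\Big(1+\max_i(\epsilon_i^k)^{p-1}+\rho_k\Big).$$

Now (1.2) yields $\rho_k\to0$.

Under (H2) or (H3), the vectors $y^k/(1+S_k)$ satisfy the assumptions of Lemma 3.2, by (3.4), (3.5), (3.7) and (3.10). Hence $S_k/(1+S_k)\to0$, and (3.10) again yields $\rho_k\to0$. ∎

## 4 Convergence of the approximation method

Suppose that $\nabla c_{\mathcal E}$ has constant rank near $x^*$. For large $k$, there is a unique $\tilde y^k$ supported in $\mathcal E_0\cup\mathcal B$ such that

$$\tilde y^k_{\mathcal B}=y^k_{\mathcal B},\qquad \nabla c(x^k)\tilde y^k=\nabla c(x^k)y^k.$$

**Lemma 4.1** *Let $x^*$ be a first-order limit point that is not C-stationary. Assume one of (H1)–(H3), and that $\nabla c_{\mathcal E}$ has constant rank near $x^*$. Then there is a nonzero $z\in Z$ of type C such that $\mathcal E_0\cup\operatorname{supp}z$ is independent at infinitely many $x^k$.*

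**Proof.** Apply Carathéodory's reduction to $\tilde y^k$ modulo the span of the gradients indexed by $\mathcal E_0$, as in [1]. It gives a vector $\bar y^k$ with the same image under $\nabla c(x^k)$, supported in an independent set $\mathcal E_0\cup J_k$ with $J_k\subseteq\mathcal B$. No entry in $\mathcal B$ changes to the opposite sign, so $\bar y^k$ has type C.

By Proposition 3.1, a bounded subsequence of $\bar y^k$ would make $x^*$ C-stationary. Hence $\|\bar y^k\|\to\infty$. Any accumulation point of $\bar y^k/\|\bar y^k\|$ has the required properties. ∎

**Theorem 4.1** *A first-order limit point $x^*$ is C-stationary in each of the following cases:*

(i) *the C-CPLD qualification holds at $x^*$;*

(ii) *the C-RCPLD qualification holds at $x^*$, together with (H1) or (H2);*

(iii) *the MPCC-RCPLD qualification holds at $x^*$, together with (H1) or (H2), and $\kappa=0$ or $\ell\le1$.*

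**Proof.** By Section 2, the C-RCPLD qualification holds in all three cases. It excludes the multiplier of Lemma 4.1. ∎

We next apply this proof to a $C^1$ MPCC without the $\ell_p$ term, allowing additional equality and inequality constraints. MPCC-CPLD [9] requires the following. Whenever a nontrivial combination of active gradients vanishes at $x^*$, with nonnegative coefficients on the additional inequalities, the gradients involved remain dependent near $x^*$.

**Corollary 4.1** *For such an MPCC, let $x^k\to x^*$ be KKT points of Scholtes' relaxation, with constraints $G_iH_i\le\sigma_k$ for all $i$ and $\sigma_k\downarrow0$. If MPCC-CPLD holds at $x^*$, then $x^*$ is C-stationary.*

**Proof.** Append the additional equalities to $c_{\mathcal E}$ and the additional active inequalities to $c_{\mathcal B}$. Include nonnegativity of the new inequality multipliers in the definition of type C. Then MPCC-CPLD implies (H3).

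Identity (3.6) holds with a separate $\gamma_i^k$ for each pair, and $y_j^kc_j(x^k)=0$ for the new components. The proofs of Lemmas 3.2 and 4.1 use only two properties of type C: it is a closed condition, and it depends only on the sign pattern. Both remain true. The proof of Theorem 4.1(i) therefore applies unchanged. ∎

Second-order information recovers part of what is lost when Theorem 4.1(iii) does not apply.

**Theorem 4.2** *Let $x^*$ be a second-order limit point. Assume the MPCC-RCPLD qualification at $x^*$ and one of (H1)–(H3).*

(i) *If $\kappa=0$ or $\ell\le1$, then $x^*$ is M-stationary.*

(ii) *If $\kappa=1$, then $x^*$ is W-stationary.*

(iii) *If $\ell=2$, then $x^*$ is C-stationary.*

**Proof.** Fix a biactive pair, numbered $1$. Let $\mathcal B'$ be $\mathcal B$ without the two components of this pair. We first show that the following three statements cannot all hold along a subsequence.

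(A) $\mu_1^k,\nu_1^k<0$ and $1+\|\tilde y^k\|=O(|\mu_1^k|)$.

(B) The vectors $g^*$ and $\nabla c_j(x^*)$, $j\in\mathcal E_0\cup\mathcal B'$, are linearly independent.

(C) Some $d$ orthogonal to the vectors in (B) satisfies $(\nabla G_1(x^*)^Td)(\nabla H_1(x^*)^Td)<0$.

Suppose that they hold. By (A), the numbers $\gamma^k$, $G_1(x^k)$ and $H_1(x^k)$ are positive, and $|\mu_1^k|=\gamma^kH_1(x^k)$. Since $H_1(x^k)\to0$,

$$1+\|\tilde y^k\|=o(\gamma^k). \tag{4.1}$$

Put $g^k=\nabla f(x^k)+\sum_{i\notin\mathcal I_0}\lambda_i^kD_i-\zeta^k$, so that $g^k\to g^*$. By (B), there are $d^k\to d$ orthogonal to $g^k$ and to $\nabla c_j(x^k)$ for $j\in\mathcal E_0\cup\mathcal B'$. Constant rank extends this orthogonality to all $j\in\mathcal E$. Multiplying (3.2) by $d^k$ gives $\gamma^k\nabla\psi(x^k)^Td^k=0$. Hence $d^k\in C_k$ for large $k$.

Near $x^*$, each $c_j$ with $j\in\mathcal E$ is a $C^2$ function of $c_{\mathcal E_0}$. As $\nabla c_{\mathcal E_0}(x^k)^Td^k=0$, the chain rule gives

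$$\sum_{j\in\mathcal E}y_j^k(d^k)^T\nabla^2c_j(x^k)d^k=\sum_{j\in\mathcal E_0}\tilde y_j^k(d^k)^T\nabla^2c_j(x^k)d^k .$$

Also,

$$\nabla^2\mathcal L_k=\nabla^2f-\sum_i\big(\mu_i^k\nabla^2G_i+\nu_i^k\nabla^2H_i\big)+\gamma^k\sum_i\big(\nabla G_i\nabla H_i^T+\nabla H_i\nabla G_i^T\big)$$

at $x^k$. We have $\rho_k\to0$ and $D_i^Td^k=0$ for $i\in\mathcal I_0$. For each pair $i\ne1$, at least one of its two gradients is orthogonal to $d^k$. Therefore

$$Q_k(d^k)=2\gamma^k(\nabla G_1(x^k)^Td^k)(\nabla H_1(x^k)^Td^k)+O(1+\|\tilde y^k\|).$$

By (C) and (4.1), this tends to $-\infty$, contrary to (3.3).

(i) The point $x^*$ is C-stationary by Theorem 4.1. If $\kappa>0$, then $\ell=1$, and a nonzero element of $Z$ has a nonzero entry in $\mathcal B$. Adding a multiple of it to a stationarity multiplier makes $\mu_1\nu_1=0$, which proves M-stationarity.

If $\kappa=0$, then $\tilde y^k$ converges to a stationarity multiplier $y^*$ of type C. Suppose that pair $1$ is negative in $y^*$. Then (A) and (B) hold. Choose $d$ orthogonal to the gradients indexed by $\mathcal E_0\cup\mathcal B'$, with

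$$\nabla G_1(x^*)^Td=\nu_1^*,\qquad \nabla H_1(x^*)^Td=-\mu_1^*.$$

Then $(g^*)^Td=0$ and (C) holds, a contradiction.

(ii) Suppose that $x^*$ is not W-stationary. The multiplier $z$ of Lemma 4.1 spans $Z$. By the MPCC-RCPLD qualification, neither $z$ nor $-z$ has type M. Thus every nonzero element of $Z$ has a negative pair.

By Proposition 3.1, $\|\tilde y^k\|\to\infty$, and a subsequence of $\tilde y^k/\|\tilde y^k\|$ converges to a nonzero $(\lambda,\mu,\nu)\in Z$. Number one of its negative pairs $1$. Then (A) holds.

Since $\kappa=1$ and $\nu_1\ne0$, deleting $-H_1$ from $\mathcal E_0\cup\mathcal B$ leaves an independent set at $x^*$. The vector $g^*$ is outside the range of $\nabla c(x^*)$. Hence (B) holds, and some $d$ orthogonal to the vectors in (B) has $\nabla G_1(x^*)^Td=1$. Abnormality gives $\nabla H_1(x^*)^Td=-\mu_1/\nu_1<0$. So (C) holds, a contradiction.

(iii) Suppose that $x^*$ is not C-stationary, and take $z$ from Lemma 4.1. Again neither of $\pm z$ has type M. One pair of $z$ therefore has two negative entries, and the other has two positive entries. In particular, $\mathcal E_0\cup\mathcal B$ is independent at infinitely many $x^k$.

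Suppose that $\kappa\ge2$. The projection of $Z$ to the coordinates in $\mathcal B$ is injective. We can therefore move from $z$ in a direction of $Z$ not parallel to $z$ until an entry in $\mathcal B$ first vanishes. The resulting nonzero vector, or its negative, has type M. The MPCC-RCPLD qualification then makes $\mathcal E_0\cup\mathcal B$ dependent near $x^*$, a contradiction.

Thus $\kappa=1$, and $x^*$ is W-stationary by (ii). Adding a large multiple of $z$ to a stationarity multiplier produces one of type C. This contradicts our assumption. ∎

## 5 Sharpness of the convergence results

Throughout this section, $p\in(0,1)$ is arbitrary and

$$L_k:=p\min_i(\epsilon_i^k)^{p-1}\to\infty.$$

The examples exhibit admissible iterates and make no claim about a particular subproblem solver. If iterates are specified only for some $k$, we can make $f$ coercive by changing it away from the limit point and use global minimizers for the other $k$.

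The number $r$ can always be increased. Add variables that occur only in their own $\ell_p$ terms, and set them to zero. This preserves the qualifications and the values of $\kappa$ and $\ell$.

We use the following test for strict local minimality.

**Lemma 5.1** *Let the data be $C^2$, and let $x^k\in\mathcal F_{\sigma_k}$ satisfy Definition 3.1(a) with $\zeta^k=0$ and $\lambda^k$ as in (3.1). Suppose that*

- *all active constraints have positive multipliers;*
- *$|\lambda_i^k|<p(\epsilon_i^k)^{p-1}$ whenever $D_i^Tx^k=0$;*
- *$Q_k>0$ on $C_k\setminus\{0\}$.*

*Then $x^k$ is a strict local minimizer of $(P_{\epsilon^k,\sigma_k})$.*

**Proof.** Consider minimizing $f(x)+\sum_i(w_i+\epsilon_i^k)^p$ over $x\in\mathcal F_{\sigma_k}$ and $-w\le Dx\le w$. The first two assumptions make $(x^k,|Dx^k|)$ a strictly complementary KKT point of this smooth problem. The third is the classical second-order sufficient condition at that point. ∎

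Put $h_1(t)=t$, $h_2(t)=t^2$ and $h_\infty(t)=e^{-1/t^2}\sin(1/t)$, with $h_\infty(0)=0$.

**Lemma 5.2** (i) *Let $0<s_k\to0$ and $R_k\to\infty$. For $h=h_1$ or $h=h_\infty$, there are $t_k\to0$ with $h(t_k)=s_k$ and $h'(t_k)>1/R_k$ for all large $k$. The same holds for $h_2$ if $R_k\sqrt{s_k}\to\infty$.*

(ii) *Let $q_j$, $j\ge2$, be quadratic polynomials whose coefficients are bounded by $2^{-j}$ times a fixed polynomial in $j$. There is $h\in C^\infty(\mathbb R)$, vanishing with all derivatives at $0$, such that $h(t)=q_j(t-1/j)$ near $t=1/j$ for every $j$.*

**Proof.** (i) Only $h_\infty$ needs an argument. For odd $j$, it has a zero at $1/(j\pi)$ with positive derivative. For fixed $j$ and all large $k$, the inverse function theorem gives a suitable point in $(0,1/j)$. Let $j$ increase sufficiently slowly with $k$.

(ii) Take $\chi\in C^\infty$ supported in $[-1,1]$ and equal to $1$ near $0$. The terms of

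$$h(t)=\sum_{j\ge2}\chi\big(5j^2(t-1/j)\big)\,q_j(t-1/j)$$

have disjoint supports that avoid $0$. The series and all its differentiated series converge uniformly. ∎

### 5.1 Necessity of the coupling

**Theorem 5.1** *Let $r\ge2$, and fix a schedule that violates (1.2). There is a $C^\infty$ problem with a second-order limit point $x^*$ such that*

- *MPCC-LICQ and the C-RCPLD qualification hold at $x^*$, and $\kappa=\ell=0$;*
- *$x^*$ is a limit of strict local minimizers of the subproblems;*
- *$x^*$ is not W-stationary.*

*If MPCC-LICQ is not required, such a problem exists for every schedule.*

**Proof.** After renumbering the rows, choose $\theta>0$ and increasing indices $k_j$ such that

$$p\sigma_{k_j}(\epsilon_2^{k_j})^{p-1}>\theta,\qquad \sigma_{k_j}\le2^{-j}.$$

Put

$$A_j=\frac p\theta\big(1/j+\epsilon_1^{k_j}\big)^{p-1}\le\frac j\theta,\qquad B_j=A_j^2+\frac{j^2}\theta.$$

Take $h$ from Lemma 5.2(ii) with $q_j(s)=\sigma_{k_j}(1-A_js+B_js^2)$. For $x=(t,u,v)$, define

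$$f=-\theta t,\qquad Dx=(u,v),\qquad G=1+t,\qquad H=v+h(u).$$

For $k=k_j$, let $x^k=(0,1/j,0)$. The only active constraint is $\psi\le\sigma_k$, and $\nabla\psi(x^k)=(\sigma_k,-\sigma_kA_j,1)$. Equation (3.2) holds with

$$\zeta^k=0,\qquad \gamma^k=\theta/\sigma_k,\qquad \lambda^k=(\theta A_j,-\theta/\sigma_k).$$

The choice of $k_j$ gives $|\lambda_2^k|<p(\epsilon_2^k)^{p-1}$. The subspace $C_k$ is spanned by $d=(A_j,1,0)$, and

$$Q_k(d)\ge2\theta(B_j-A_j^2)-j^2=j^2>0 .$$

So Lemma 5.1 applies.

The limit is $x^*=0$, where no pair is biactive and $\nabla H\ne0$. At every point, the gradients of $u$, $v$ and $H$ span the $(u,v)$-plane. Hence both qualifications hold. The vector $g^*=(-\theta,0,0)$ lies outside this plane, so $x^*$ is not W-stationary.

For the last assertion, take $\theta=1$, require only $\sigma_{k_j}\le2^{-j}$, and replace $H$ by $h(u)$. The same calculation applies with $\lambda_2^k=0$. ∎

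Thus neither half of (H1) can be dropped, and analyticity in (H2) cannot be weakened to $C^\infty$ smoothness.

### 5.2 First-order limit points

If zero is the only abnormal multiplier of type C, Theorem 4.1(i) applies whatever the higher-order terms are. The next theorem is a converse for all first-order data without nonzero abnormal multipliers of type M. It uses one additional variable.

**Theorem 5.2** *Let $G,H$ be affine, and let $x^*$ be feasible. Suppose that zero is the only abnormal multiplier of type M, but that there is a nonzero one of type C. Then there are $\xi,\xi'\in\mathbb R^m$ and a linear function $\tilde f(x,t)$ with the following property.*

*For $h=h_\infty$, consider the problem with objective $\tilde f(x,t)+\|Dx\|_p^p$ and complementarity functions*

$$\tilde G=G(x)+h(t)\xi,\qquad \tilde H=H(x)+h(t)\xi'.$$

*It satisfies the MPCC-RCPLD qualification at $(x^*,0)$. For every schedule, this point is a first-order limit point that is not W-stationary. The same holds for $h=h_2$ whenever $\sigma_k^{1/4}L_k\to\infty$.*

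**Proof.** Let $(\lambda,\mu,\nu)$ be the given multiplier, and extend $\mu,\nu$ by zeros to $\mathbb R^m$. Put $\xi_i=(\nu_i)_-$ and $\xi_i'=(\mu_i)_-$ for $i\in\mathcal I_{00}$, and set the other entries to zero. The multiplier has a negative pair, so $q:=\xi^T\xi'>0$. Type C gives $\xi^T\mu=\xi'^T\nu=-q$. Define

$$\tilde f(x,t)=-t-\sum_{i\notin\mathcal I_0}p|D_i^Tx^*|^{p-1}\operatorname{sign}(D_i^Tx^*)D_i^Tx .$$

Since $h(0)=h'(0)=0$, the abnormal multipliers are unchanged, and the qualification holds. The active gradients at $(x^*,0)$ have zero $t$-component, so this point is not W-stationary.

Apply Lemma 5.2(i) with $s_k=\sqrt{\sigma_k/q}$ and $R_k=2qL_k/(1+\|\lambda\|)$. At $(x^*,t_k)$, we have $\tilde G,\tilde H\ge0$ and $\tilde G^T\tilde H=\sigma_k$. Set

$$\Lambda_k=\frac1{2qh'(t_k)},\qquad \gamma^k=\frac{\Lambda_k}{s_k},\qquad \alpha^k=\Lambda_k\mu+\gamma^k\tilde H,\qquad \beta^k=\Lambda_k\nu+\gamma^k\tilde G .$$

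For $i\in\mathcal I_{00}$, this gives $\alpha_i^k=\Lambda_k(\mu_i)_+$ and $\beta_i^k=\Lambda_k(\nu_i)_+$. These are complementary to $\tilde G_i$ and $\tilde H_i$, because $\mu_i\nu_i\ge0$. For $i\in\mathcal I_{0+}$, we have $\tilde G_i=\beta_i^k=0$, and $\alpha_i^k>0$ for large $k$. The set $\mathcal I_{+0}$ is symmetric.

For $i\in\mathcal I_0$, take $\lambda_i^k=\Lambda_k\lambda_i$. This is admissible because its absolute value is less than $L_k$. By abnormality, the $x$-component of the residual in (3.2) comes only from the rows $i\notin\mathcal I_0$, and it tends to zero. The $t$-component is $-1+2q\Lambda_kh'(t_k)=0$. ∎

**Example 5.1** Let $G=(x_1,x_3)$, $H=(x_2,x_4)$, $Dx=x_3+x_4-x_1-x_2$ and $x^*=0$. The abnormal multipliers are given by

$$(\mu_1,\nu_1,\mu_2,\nu_2)=\lambda(-1,-1,1,1).$$

Theorem 5.2 applies, MPCC-LICQ holds, and $(\kappa,\ell)=(1,2)$. Here $\zeta^k=0$, so exact KKT points converge to a point that is not W-stationary.

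### 5.3 Second-order limit points

**Theorem 5.3** *Let $r\ge2$, and fix any schedule. For each case below, there is a $C^\infty$ problem with a second-order limit point $x^*$ at which MPCC-LICQ and the MPCC-RCPLD qualification hold, and which is a limit of strict local minimizers of the subproblems.*

(i) *$(\kappa,\ell)=(1,2)$, and $x^*$ is not M-stationary. The data can be affine.*

(ii) *$(\kappa,\ell)=(2,3)$, and $x^*$ is not W-stationary. The data can be quadratic if $\sigma_k^{1/4}L_k\to\infty$.*

(iii) *$(\kappa,\ell)=(1,3)$, and $x^*$ is not C-stationary.*

**Proof.** For (i) and (ii), let $x=(t,u,v,a_2,b_2,\dots,a_m,b_m)$, $f=-t$ and $Dx=(u,v)$. Define

$$G_1=h(t)+u+\sum_{j=2}^m(ja_j-b_j),\qquad H_1=h(t)+v+\sum_{j=2}^m(jb_j-a_j),$$

and let $G_j=a_j$ and $H_j=b_j$ for $j\ge2$. MPCC-LICQ holds at every feasible point.

Take $t_k$ from Lemma 5.2(i) with $s_k=\sqrt{\sigma_k}$ and $R_k=L_k$. Put $x^k=(t_k,0,\dots,0)$ and $\Lambda_k=1/(2h'(t_k))<L_k$. Then $\psi(x^k)=\sigma_k$, and (3.2) holds with $\zeta^k=0$, $\alpha_1^k=\beta_1^k=0$ and

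$$\gamma^k=\Lambda_k/s_k,\qquad \lambda^k=-(\Lambda_k,\Lambda_k),\qquad \alpha_j^k=\beta_j^k=(j-1)\Lambda_k\quad(j\ge2).$$

Since $C_k=\{0\}$, Lemma 5.1 applies.

At the limit $x^*=0$, all $m$ pairs are biactive. For $\theta\in\{0,1\}$, the equation $\theta g^*+\nabla c(0)y=0$ reads

$$h'(0)(\mu_1+\nu_1)=-\theta,\quad \lambda=(\mu_1,\nu_1),\quad \mu_j=\nu_1-j\mu_1,\quad \nu_j=\mu_1-j\nu_1\quad(j\ge2). \tag{5.1}$$

(i) Take $m=2$ and $h=h_1$. The data are affine, so the qualification holds, and (5.1) gives $\kappa=1$. A stationarity multiplier of type M would have $(\mu_1,\nu_1)=(-1,0)$ or $(0,-1)$. In both cases $\mu_2\nu_2=-2$, so none exists.

(ii) Take $m=3$ and $h=h_\infty$, or $h=h_2$ under the stated condition. Then $h'(0)=0$. Hence (5.1) has no solution for $\theta=1$, and $\kappa=2$.

It remains to exclude nonzero abnormal multipliers of type M. Such a multiplier has $(\mu_1,\nu_1)\ne0$. If exactly one of these entries vanishes, then $\mu_2\nu_2<0$. If both are positive, then $\mu_j+\nu_j<0$ for $j=2,3$, and type M forces $\mu_j\nu_j=0$. This gives $\mu_1/\nu_1\in\{j,1/j\}$ for both $j=2$ and $j=3$, which is impossible.

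(iii) For $j\ge2$, choose increasing $k_j$ with $\sigma_{k_j}\le4^{-j}$ and $L_{k_j}>j^2$. Put $A_j=\sqrt{\sigma_{k_j}/(1-j^{-4})}$, and take $h$ from Lemma 5.2(ii) with $q_j(s)=A_j(1+s^2)$. For $x=(t,u,v,a_2,b_2,a_3,b_3)$, define

$$f=v+a_3-b_3,\qquad Dx=u,\qquad \phi=h(t)+u+a_2+b_2+tb_3,$$

$$G=(\phi+v,\ a_2,\ a_3),\qquad H=(\phi-v,\ b_2,\ b_3).$$

For $k=k_j$, let $x^k=(1/j,0,A_j/j^2,0,0,0,0)$. At this point $G_1,H_1>0$ and $\psi=\sigma_k$. Equation (3.2) holds with $\zeta^k=0$, $\alpha_1^k=\beta_1^k=0$ and

$$\gamma^k=\frac{j^2}{2A_j},\qquad \lambda^k=-j^2,\qquad \alpha_2^k=\beta_2^k=j^2,\qquad \alpha_3^k=1,\qquad \beta_3^k=j-1 .$$

The subspace $C_k$ is the $t$-axis, and $Q_k$ equals $2j^2A_j>0$ on its unit vector. So Lemma 5.1 applies.

MPCC-LICQ holds at the limit $x^*=0$. The abnormal multipliers there are given by

$$\nu_1=\mu_1,\qquad \lambda=2\mu_1,\qquad \mu_2=\nu_2=-2\mu_1,\qquad \mu_3=\nu_3=0.$$

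Thus $\kappa=1$, and zero is the only one of type M. Every stationarity multiplier has $(\mu_3,\nu_3)=(1,-1)$, so $x^*$ is not C-stationary. ∎

The condition $\sigma_k^{1/4}L_k\to\infty$ is compatible with (1.2). For instance, take $\epsilon_i^k=\epsilon_k$ for all $i$ and $\sigma_k=\epsilon_k^{2(1-p)}$. The quadratic versions of Example 5.1 and Theorem 5.3(ii) then satisfy both (H1) and (H2).

**Corollary 5.1** *Fix $p\in(0,1)$, $r\ge2$, a schedule, and integers $\bar\kappa\ge0$ and $\bar\ell\ge1$. Consider all $C^\infty$ problems (1.1) and all limit points at which MPCC-LICQ and the MPCC-RCPLD qualification hold, with $\kappa\le\bar\kappa$ and $\ell\le\bar\ell$.*

*If (1.2) holds, Table 1 gives the strongest of W-, C- and M-stationarity shared by all these points. If (1.2) fails, even second-order limit points need not be W-stationary.*

**Proof.** The last assertion is Theorem 5.1. Under (1.2), Theorems 4.1 and 4.2 give the positive entries of the table. Example 5.1 and Theorem 5.3 show that the last three rows cannot be improved.

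For the first row, use the familiar example $f=-x_1-x_2$, $G=x_1$, $H=x_2$, with $D$ acting on separate variables. Here $(\kappa,\ell)=(0,1)$. The KKT points $(\sqrt{\sigma_k},\sqrt{\sigma_k})$ converge to the origin, where necessarily $\mu=\nu=-1$. So first-order limit points need not be M-stationary. ∎

## References

[1] R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, *A relaxed constant positive linear dependence constraint qualification and applications*, Math. Program., 135 (2012), 255–273.

[2] R. Andreani, G. Haeser, L.D. Secchin and P.J.S. Silva, *New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences*, SIAM J. Optim., 29 (2019), 3201–3230.

[3] R. Andreani, J.M. Martínez and M.L. Schuverdt, *On the relation between constant positive linear dependence condition and quasinormality constraint qualification*, J. Optim. Theory Appl., 125 (2005), 473–483.

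[4] R. Andreani, J.M. Martínez and B.F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM J. Optim., 20 (2010), 3533–3554.

[5] R. Andreani, L.D. Secchin and P.J.S. Silva, *Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints*, SIAM J. Optim., 28 (2018), 2574–2600.

[6] X. Chen and S. Xiang, *Sparse solutions of linear complementarity problems*, Math. Program., 159 (2016), 539–556.

[7] L. Guo and X. Chen, *Mathematical programs with complementarity constraints and a non-Lipschitz objective: optimality and approximation*, Math. Program., 185 (2021), 455–485. Numbering refers to the version of September 16, 2019.

[8] L. Guo and G.H. Lin, *Notes on some constraint qualifications for mathematical programs with equilibrium constraints*, J. Optim. Theory Appl., 156 (2013), 600–616.

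[9] T. Hoheisel, C. Kanzow and A. Schwartz, *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints*, Math. Program., 137 (2013), 257–288.

[10] H.Th. Jongen, J.-J. Rückmann and V. Shikhman, *On stability of the feasible set of a mathematical problem with complementarity problems*, SIAM J. Optim., 20 (2009), 1171–1184.

[11] C. Kanzow and A. Schwartz, *The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited*, Math. Oper. Res., 40 (2015), 253–275.

[12] S. Liu and X. Chen, *Lifted stationary points of sparse optimization with complementarity constraints*, arXiv:2212.04756, 2022.

[13] S. Łojasiewicz, Ensembles semi-analytiques, IHÉS lecture notes, 1965.

[14] A. Ramos, *Mathematical programs with equilibrium constraints: a sequential optimality condition, new constraint qualifications and algorithmic consequences*, Optim. Methods Softw., 36 (2021), 45–81.

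[15] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, 1998.

[16] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), 918–936.
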